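# On the Curvature Cost of Cyclic Gaussian Conditionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close an additive Gaussian decoder $p(x|z)$ and encoder $q(z|x)$ can come to being the conditionals of one joint distribution that fits the data. Liu et al. (2021) observed that exact compatibility forces both mean maps to be affine. We find the optimal approximate version for data drawn from a closed $d$-dimensional manifold and blurred by Gaussian noise of size $\sigma\to0$. The error is the KL divergence between the encoder's joint and the decoder's joint, minimized over all measurable mean maps, all noise levels and all priors. With $d$ latent dimensions and a non-flat manifold, it equals $\sigma^{4/5}\,\mathbb E[\kappa^{2/5}]$ up to factors depending only on $d$, where $\kappa$ is the size of the sectional curvature. On flat manifolds it has order $\sigma$. It drops to order $\sigma^2$ once the manifold embeds isometrically in the latent space, and no model with a bottleneck does better. Manifold mismatch therefore survives the removal of the prior, and its leading cost comes from curvature.

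## 1 Introduction

A variational auto-encoder (VAE) contains a decoder $p(x|z)$, an encoder $q(z|x)$ and a prior. Liu, Tang, Qin, Wang and Liu [1] showed that for fully supported densities the prior is redundant: two such conditionals determine a joint distribution as soon as they are *compatible*, that is, are the conditionals of some common joint. Two of their conclusions concern what such a pair can represent.

- **Gaussian rigidity** [1, Sec. 3.1]. If both conditionals are additive Gaussian, compatibility makes their mean maps affine and the data Gaussian. This is why their CyGen model uses a flow as its encoder.
- **Manifold mismatch** [1, Sec. 1]. A fixed prior constrains the topology of the modeled data, and dropping the prior lifts this constraint.

The first conclusion concerns exact compatibility, while training can only make the pair nearly compatible. This leaves a quantitative question: *if the prior is free and the mean maps are arbitrary, how nearly compatible can an additive Gaussian pair be while fitting non-Gaussian data?*

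We answer it for data on a closed $d$-dimensional manifold $M\subset\mathbb R^D$ with noise level $\sigma$, and latent dimension $k$.

| Case | Optimal KL gap as $\sigma\to0$ |
|---|---|
| $k=d$, $M$ not flat | $\asymp\sigma^{4/5}\,\mathbb E[\kappa^{2/5}]$ |
| $k=d$, $M$ flat | $\asymp\sigma$ |
| $k<D$, $M$ embeds isometrically in $\mathbb R^k$ | $\asymp\sigma^2$ |

For example, take $k=2$. The flat torus $S^1\times S^1\subset\mathbb R^4$ costs $\sigma$, while a torus of revolution, which has the same topology, costs $\sigma^{4/5}$.

**(1)** Our main contribution is the lower bound in the first row. It assumes no regularity of the mean maps, so it covers every network architecture. A midpoint identity for Gaussian densities turns near-compatibility into near-preservation of distances at scale $\sigma$. A rigidity theorem for maps that may tear their domain then carries this to scale $\sigma^{1/5}$, where curvature obstructs it.

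**(2)** We construct pairs that attain all three rates. For the first rate, the encoder cuts $M$ into about $\sigma^{-d/5}$ pieces and flattens each one separately.

### 1.1 Related work

**Compatible Gaussian conditionals.** Exact characterizations go back to Bhattacharyya [2]; see [3]. Shekhovtsov et al. [4] treat exponential-family VAEs, and prove stability on finite spaces when the conditionals are bounded below. Dai and Wipf [5] show that the gap can vanish on full-dimensional data as the model becomes deterministic. Koehler et al. [6] study support recovery for the constant-variance model on noiseless manifolds. These works do not give a rate for the optimal gap under a bottleneck.

**Isometry and topology in auto-encoders.** Local expansions show that a good encoder should be a scaled isometry. This appears for VAEs in [7], and earlier for companding quantizers in [8]. Topological obstructions are discussed in [9, 10]. We quantify the loss when no isometry exists even locally, allowing the encoder to be discontinuous.

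**Frustrated sheets and rigidity.** For crystals on a sphere, physicists balance a stretching cost $\kappa^2\ell^4$ against a boundary cost proportional to $1/\ell$, for caps and ribbons of width $\ell$ [11, 12]. The exponents $4/5$ and $2/5$ already appear in that calculation, and our construction follows the same balance. Our lower bound shows that no other arrangement beats it. Quantitative rigidity is due to Friesecke, James and Müller [13]. Versions with cracks include [14] in the plane and [15] for linearized strain. From [15] we borrow the use of segments that miss the cracks. For nonlinear strain, segments give only upper bounds on distances. We obtain lower bounds by lifting straight lines from the latent space.

## 2 Compatibility Gap Theory

**Setup.** Let $M\subset\mathbb R^D$ be a smooth, compact, connected submanifold without boundary, of dimension $1\le d<D$, with geodesic distance $d_M$. Let $\rho$ be a smooth positive probability density on $M$. The data density $p^*$ is that of
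$$x=y+\sigma\xi,\qquad y\sim\rho,\quad \xi\sim\mathcal N(0,I_D)\ \text{ independent}.$$
Let $\kappa(y)$ be the largest absolute sectional curvature at $y$, with $\kappa=0$ if $d=1$. We call $M$ *flat* if $\kappa\equiv0$.

A *model* with latent dimension $k$ consists of an arbitrary distribution $\nu$ on $\mathbb R^k$ and conditionals
$$p(x|z)=\mathcal N(x\,|\,f(z),\tau^2I_D),\qquad q(z|x)=\mathcal N(z\,|\,g(x),\Sigma),$$
where $f,g$ are Borel maps, $\tau>0$ and $\Sigma\succ0$. It defines two joints, $Q=p^*(x)q(z|x)$ and $P=\nu(dz)\,p(x|z)$.

The letters $c,C$ denote positive constants that depend only on $d$. The symbols $O,o,\Omega,\asymp$ refer to $\sigma\to0$. Their constants, and the meaning of "small $\sigma$", may depend on $M,D,\rho,k$ and fixed auxiliary parameters, but never on the model.

**Definition 2.1 (compatibility gap).** $\Gamma_k(\sigma):=\inf\mathrm{KL}(Q\|P)$, where the infimum is over all models with latent dimension $k$.

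Some $\nu$ gives $P=Q$ exactly when the conditionals have a compatible joint with data marginal $p^*$. Also $\mathrm{KL}(Q\|P)=\mathbb E\log p^*(x)-\mathrm{ELBO}$, so $\Gamma_k$ is the least possible shortfall of the evidence lower bound.

The gap arises only from constraining both conditionals. With an unrestricted decoder, Bayes' rule gives $P=Q$. With an unrestricted encoder, the same holds after taking $\tau=\sigma$ and $f_\#\nu=\rho$.

All our lower bounds hold for the squared Hellinger distance $\mathsf H^2:=\int(\sqrt{dP}-\sqrt{dQ})^2$, which is at most $\mathrm{KL}(Q\|P)$.

### 2.1 Minimal Latent Dimension Case

**Theorem 2.2 (curvature law).** *Let $\mathcal K:=\int_M\kappa^{2/5}\rho$. Then*
$$c\,\mathcal K\le\liminf_{\sigma\to0}\frac{\Gamma_d(\sigma)}{\sigma^{4/5}}\le\limsup_{\sigma\to0}\frac{\Gamma_d(\sigma)}{\sigma^{4/5}}\le C\,\mathcal K .$$
*If $M$ is flat, then $\Gamma_d(\sigma)\asymp\sigma$.*

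The constants $c,C$ depend neither on the ambient dimension nor on the embedding. The lower bound has two stages, described next and completed in Appx. C.3. The upper bound is proved in Appx. C.4.

#### 2.1.1 From conditionals to distances

For a Borel map $u:M\to\mathbb R^d$, define its *local stress*
$$\mathcal E_\sigma(u):=\sigma^{-d}\iint_{d_M(y,y')\le\sigma}\min\Big\{1,\frac{\big||u(y)-u(y')|^2-d_M(y,y')^2\big|}{\sigma^2}\Big\}^2\rho(y)\,dy\,dy'.$$

**Proposition 2.3 (reduction to local stress).** *Let $k=d$, let $\sigma$ be small, and suppose $\sigma/2\le\tau\le2\sigma$. Then some Borel map $u:M\to\mathbb R^d$ satisfies $\mathcal E_\sigma(u)\le C\mathsf H^2+O(\sigma^2)$.*

The proof is in Appx. C.1. The map $u$ is a rescaling of the encoder mean on a translate of $M$. The condition on $\tau$ holds automatically when $\sigma$ and $\mathsf H$ are small (Lem. B.3).

#### 2.1.2 From short distances to long distances

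Because of the truncation, a tear in $u$ costs only $O(\sigma)$ per unit of $(d-1)$-dimensional area, however wide it opens. The next theorem says that a map whose stress is too small to pay for one full tear across a ball preserves most distances in that ball.

Write $B_r$ for the ball of radius $r$ about $0\in\mathbb R^d$. For a Riemannian metric $G$ on $B_8$, write $d_G$ for its length distance and $\operatorname{len}_G[v,w]$ for the length of the straight segment from $v$ to $w$.

**Theorem 2.4 (rigidity with tears).** *For every $\eta>0$ there is $\beta=\beta(d,\eta)>0$ with the following property. Let $G$ be 1-Lipschitz with $\|G-I\|\le\beta$, let $0<t\le\beta$, and let $u:B_8\to\mathbb R^d$ be Borel. Put*
$$\omega(v,w):=\min\Big\{1,\frac{\big||u(v)-u(w)|^2-d_G(v,w)^2\big|}{t^2}\Big\},\qquad \mathcal F:=t^{-d}\iint_{d_G(v,w)\le t}\omega^2\,dv\,dw.$$
*If $\mathcal F\le\beta t$, then for all $(v,w)\in B_1\times B_1$ outside a set of measure at most $\eta$,*
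$$d_G(v,w)-\eta\sqrt t\;\le\;|u(v)-u(w)|\;\le\;\operatorname{len}_G[v,w]+\eta\sqrt t .$$

The proof is in Appx. C.2. To see where the exponent comes from, rescale a patch of $M$ of radius $\ell$ to unit size, so that $t=\sigma/\ell$. Its distances differ from Euclidean ones by about $\kappa\ell^2$. This equals $\sqrt t$ when $\ell=(\sigma/\kappa^2)^{1/5}$. At that scale the conclusion of the theorem is impossible, so the stress per unit volume is at least of order $t=\sigma^{4/5}\kappa^{2/5}$.

### 2.2 Higher Latent Dimension Case

**Theorem 2.5 (cost of any bottleneck).** *If $k<D$, then $\Gamma_k(\sigma)=\Omega(\sigma^2)$. If in addition $M$ has a smooth isometric embedding in $\mathbb R^k$, then $\Gamma_k(\sigma)\asymp\sigma^2$.*

The proof is in Appx. C.5. By Nash's theorem [17], such an embedding exists once $k$ exceeds a bound depending only on $d$.

The condition $k<D$ is necessary, because of the deterministic limit of [5]. For $k=D$, take $f=g=\mathrm{id}$, $\Sigma=\tau^2I$, and $\nu$ the law of $z=x+\tau\xi'$ with $\xi'$ standard Gaussian. The gap is then the mutual information $I(\xi';z)\le\frac D2\log(1+\tau^2/\sigma^2)$, which vanishes as $\tau\to0$.

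## 3 Attaining the Bounds with Cyclic Conditionals

Both constructions use $\tau=\sigma$ and $\Sigma=\sigma^2I$. Let $\Pi$ be a Borel nearest-point map onto $M$, and let $T$ be the fixed tube around $M$ from Appx. A.

### 3.1 Cutting and Flattening

Let $k=d$. Fix $\kappa_0>0$, and put $\bar\kappa:=\kappa+\kappa_0$ and $\ell:=(\sigma/\bar\kappa^2)^{1/5}$. If $M$ is flat, put instead $\bar\kappa:=0$ and let $\ell$ be a small constant.

By the Vitali covering lemma, choose $y_1,\dots,y_n\in M$ such that the geodesic balls $\mathcal B_i$ of radii $\ell_i:=\ell(y_i)$ cover $M$, while the balls of radii $\ell_i/3$ are disjoint. Define the cells $\mathcal C_i:=\mathcal B_i\setminus\bigcup_{j<i}\mathcal B_j$. Identify each $T_{y_i}M$ isometrically with $\mathbb R^d$.

A point $x\in T$ with $\Pi x\in\mathcal C_i$ receives the label $i(x):=i$ and the normal coordinate $v(x):=\exp_{y_i}^{-1}(\Pi x)$. A point outside $T$ receives $i(x):=0$ and $v(x):=0$, and we set $y_0:=y_1$. For a large $\Lambda$, define
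$$g(x):=v(x)+\Lambda\, i(x)\,e_1,\qquad f(z):=\exp_{y_j}(z-\Lambda je_1),$$
where $j\in\{0,\dots,n\}$ minimizes $|z-\Lambda je_1|$. Let $\nu$ be the law of $z$ under $Q$. Appx. C.4 shows that these models give
$$\Gamma_d(\sigma)\le C\int_M\Big(\bar\kappa^2\ell^4+\frac\sigma\ell\Big)\rho+O(\sigma).\tag{1}$$
The first term pays for stretching inside the cells, and the second for the cuts between them.

### 3.2 Bending

Let $J:M\to\mathbb R^k$ be a smooth isometric embedding, and let $\Pi'$ be a Borel nearest-point map onto $J(M)$. Put $g:=J\circ\Pi$ and $f:=J^{-1}\circ\Pi'$. Let $\nu$ be the law of $J(y)+\sigma\xi'$, with $y\sim\rho$ and $\xi'\sim\mathcal N(0,I_k)$. This construction is symmetric in $x$ and $z$, and its gap is $O(\sigma^2)$.

## 4 Conclusions and Discussions

Additive Gaussian pairs can fit nonlinear data with vanishing incompatibility, so the rigidity in [1] is specific to exact compatibility. What remains of it is a rate. At the minimal latent dimension, that rate is set by intrinsic curvature, and no choice of prior improves it.

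Three questions remain open. Our lower bounds use an encoder covariance that does not depend on $x$, as in [1, Sec. 3.1], and do not cover input-dependent variances. For $d<k<D$ without an isometric embedding, we only know that $\Gamma_k$ lies between orders $\sigma^2$ and $\sigma^{4/5}$, the upper bound following by appending independent latent coordinates. Finally, we have not shown that $\sigma^{-4/5}\Gamma_d(\sigma)$ converges.

## References

[1] C. Liu, H. Tang, T. Qin, J. Wang, T.-Y. Liu. On the generative utility of cyclic conditionals. *NeurIPS*, 2021. arXiv:2106.15962.

[2] A. Bhattacharyya. On some sets of sufficient conditions leading to the normal bivariate distribution. *Sankhyā* 6, 1943.

[3] B. C. Arnold, E. Castillo, J. M. Sarabia. *Conditional Specification of Statistical Models*. Springer, 1999.

[4] A. Shekhovtsov, D. Schlesinger, B. Flach. VAE approximation error: ELBO and exponential families. *ICLR*, 2022. arXiv:2102.09310.

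[5] B. Dai, D. Wipf. Diagnosing and enhancing VAE models. *ICLR*, 2019.

[6] F. Koehler, V. Mehta, C. Zhou, A. Risteski. Variational autoencoders in the presence of low-dimensional data: landscape and implicit bias. arXiv:2112.06868.

[7] A. Nakagawa, K. Kato, T. Suzuki. Quantitative understanding of VAE as a non-linearly scaled isometric embedding. *ICML*, 2021.

[8] T. Linder, R. Zamir, K. Zeger. High-resolution source coding for non-difference distortion measures: multidimensional companding. *IEEE Trans. Inform. Theory* 45, 1999.

[9] T. Davidson, L. Falorsi, N. De Cao, T. Kipf, J. Tomczak. Hyperspherical variational auto-encoders. *UAI*, 2018.

[10] S. Bhadane, A. B. Wagner, J. Ballé. Do neural networks compress manifolds optimally? arXiv:2205.08518.

[11] S. Schneider, G. Gompper. Shapes of crystalline domains on spherical fluid vesicles. *Europhys. Lett.* 70, 2005.

[12] G. M. Grason. Perspective: Geometrically frustrated assemblies. *J. Chem. Phys.* 145, 2016. arXiv:1608.07833.

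[13] G. Friesecke, R. D. James, S. Müller. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.* 55, 2002.

[14] M. Friedrich, B. Schmidt. A quantitative geometric rigidity result in SBD. arXiv:1503.06821.

[15] A. Chambolle, S. Conti, G. Francfort. Korn–Poincaré inequalities for functions with a small jump set. *Indiana Univ. Math. J.* 65, 2016.

[16] E. Arias-Castro, A. Javanmard, B. Pelletier. Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. *JMLR* 21, 2020.

[17] J. Nash. The imbedding problem for Riemannian manifolds. *Ann. of Math.* 63, 1956.

# Supplementary Materials

## A Background in Geometry

**Chords and normal coordinates.** Let $N_y$ be the orthogonal projection onto the normal space at $y$. Uniformly over $y,y'\in M$,
$$|N_y(y-y')|=O(|y-y'|^2),\qquad d_M(y,y')^2=|y-y'|^2+O(|y-y'|^4).\tag{2}$$
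Let $G$ be $\ell^{-2}$ times the pullback of the metric of $M$ under $v\mapsto\exp_y(\ell v)$. Let $R$ be the curvature tensor at $y$, with $R(e_1,e_2,e_2,e_1)$ the sectional curvature for orthonormal $e_1,e_2$. As $\ell\to0$, the standard expansions give $G=I+O(\ell^2)$ in $C^1(B_8)$ and
$$\begin{aligned}G_v(b,b)&=|b|^2-\tfrac{\ell^2}3R(v,b,b,v)+O(\ell^3|b|^2),\\ d_G(v,w)^2&=|v-w|^2-\tfrac{\ell^2}3R(v,w,w,v)+O(\ell^3).\end{aligned}\tag{3}$$
The second formula also holds for $\operatorname{len}_G[v,w]^2$. Indeed, with $b=w-v$, antisymmetry gives $R(v+sb,b,b,v+sb)=R(v,w,w,v)$ for all $s$.

**The data density.** Let $T$ be a closed tube around $M$ whose radius is less than the reach of $M$. Put $\psi:=\frac12\operatorname{dist}(\cdot,M)^2$. Then $\psi$ and $\Pi$ are smooth near $T$, and $\nabla^2\psi(y)=N_y$ on $M$.

For $x\in T$, the function $y\mapsto|x-y|^2/2$ on $M$ has a unique minimum, which is nondegenerate. Laplace's method therefore gives, uniformly on $T$,
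$$\log p^*(x)=-\tfrac{D-d}2\log(2\pi\sigma^2)-\frac{\psi(x)}{\sigma^2}+\log\alpha(x)+O(\sigma^2).\tag{4}$$
Here $\alpha(x)=\rho(\Pi x)\det(I-\langle x-\Pi x,\mathrm{II}\rangle)^{-1/2}$, with $\mathrm{II}$ the second fundamental form at $\Pi x$. So $\alpha$ is smooth and positive, and equals $\rho$ on $M$.

The event $x\notin T$ has probability $e^{-\Omega(\sigma^{-2})}$. On the event $x\in T$, the point $\Pi x$ has density $\rho+O(\sigma^2)$. This follows by integrating (4) over normal fibres, where the terms linear in the normal coordinate cancel.

## B Lemmas

### B.1 Lemmas for Gaussian Conditionals

A linear change of $z$ preserves $\mathsf H$, so in all lower bounds we take $\Sigma=I$. For each $x$, define two finite measures on $\mathbb R^k$:
$$q_x:=\mathcal N(g(x),I),\qquad p_x(dz):=p(x|z)\,\nu(dz)/p^*(x).$$
Identify them with their densities with respect to the sum of $\nu$ and Lebesgue measure. Put $h(x):=\|\sqrt{q_x}-\sqrt{p_x}\|_2$, so that $\mathbb E_{p^*}h^2=\mathsf H^2$. For points $x,x'$ with midpoint $\bar x$, define
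$$S(x,x'):=\frac{|x-x'|^2}{\tau^2}+4\log p^*(x)+4\log p^*(x')-8\log p^*(\bar x).$$
If $x,x'$ are within $O(\sigma)$ of $y\in M$, then (4) gives
$$S(x,x')=\frac{|x-x'|^2}{\tau^2}-\frac{|N_y(x-x')|^2}{\sigma^2}+O(\sigma).\tag{5}$$

**Lemma B.1 (midpoint identity).** *Suppose $|S(x,x')|\le8$ and $\theta:=h(x)+h(x')+h(\bar x)\le1/50$. Then, with an absolute constant $C$,*
$$\big||g(x)-g(x')|^2-S(x,x')\big|+|g(x)+g(x')-2g(\bar x)|\le C\theta .$$

*Proof.* Write $S=S(x,x')$, $\Delta=|g(x)-g(x')|^2$ and $\bar g=(g(x)+g(x'))/2$. The parallelogram law gives
$$\sqrt{p_xp_{x'}}=e^{-S/8}p_{\bar x},\qquad\sqrt{q_xq_{x'}}=e^{-\Delta/8}\mathcal N(\bar g,I).$$
By Cauchy–Schwarz, the two left sides differ in $L^1$ by at most $2h(x)+2h(x')$, and $\|p_{\bar x}-q_{\bar x}\|_1\le3h(\bar x)$. Hence
$$\big\|e^{-\Delta/8}\mathcal N(\bar g,I)-e^{-S/8}\mathcal N(g(\bar x),I)\big\|_1\le9\theta .$$
Comparing total masses gives $|e^{-\Delta/8}-e^{-S/8}|\le9\theta<1/(2e)$. Since $e^{-S/8}\ge1/e$, we get $|\Delta-S|\le C\theta$.

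It also follows that $\|\mathcal N(\bar g,I)-\mathcal N(g(\bar x),I)\|_1\le18e\theta<1$. In this range the $L^1$ distance is comparable to the distance between the means. ∎

**Lemma B.2 (good base points).** *Fix a nonempty open set $W\subset M$ and an integer $m$. For any vectors $b_1,\dots,b_m$ of length at most $3\sigma$, there is $x=y+\sigma\xi$ with $y\in W$, $|\xi|^2\le2D$ and $\sum_jh(x+b_j)=O(\mathsf H)$.*

*Proof.* A Gaussian change of measure and Cauchy–Schwarz give $\mathbb E\,h(y+\sigma\xi+b)\le e^{|b|^2/2\sigma^2}\mathsf H$. The event $\{y\in W,\ |\xi|^2\le2D\}$ has probability at least $\frac12\int_W\rho$. Average over this event. ∎

**Lemma B.3 (decoder noise).** *Let $k<D$. Along any sequence of models with $\sigma\to0$ and $\mathsf H\to0$, we have $\tau/\sigma\to1$.*

*Proof.* Put $s=\min\{\sigma,\tau\}$, $x_0=x$ and $x_j=x+se_j$ for $1\le j\le D$. By Lem. B.2, choose $x=y+\sigma\xi$ so that $h=o(1)$ at these points and at their pairwise midpoints. By (5), $|S(x_i,x_j)|\le2+o(1)$.

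By Lem. B.1 and polarization, the Gram matrix of the $D$ vectors $g(x_j)-g(x_0)$ is
$$(s/\tau)^2I-(s/\sigma)^2N_y+o(1).$$
Its least eigenvalue is $0$, because $k<D$. Thus $(s/\tau)^2-(s/\sigma)^2\to0$, and one of these two terms equals $1$. ∎

### B.2 A Lemma for Euclidean Distances

The following stability of trilateration is standard; compare [16].

**Lemma B.4.** *For each $A\ge1$ there is $C_A=C_A(d)$ such that the following holds for $\epsilon\le1/C_A$. Let $v_0,\dots,v_d\in\mathbb R^d$, and suppose that $V=(v_1-v_0,\dots,v_d-v_0)$ satisfies $\|V\|,\|V^{-1}\|\le A$. Let $u_0,\dots,u_d\in\mathbb R^d$ satisfy $\big||u_i-u_j|^2-|v_i-v_j|^2\big|\le\epsilon$ for all $i,j$. Then there is a Euclidean isometry $L$ such that*
$$|v-v_0|\le A\ \text{ and }\ \max_i\big||u-u_i|^2-|v-v_i|^2\big|\le\epsilon\quad\Longrightarrow\quad|u-Lv|\le C_A\epsilon .$$

*Proof.* Translate so that $u_0=v_0=0$, and put $W=(u_1,\dots,u_d)$. By polarization, $W^\top W-V^\top V$ and $W^\top u-V^\top v$ have norm at most $C\epsilon$. So $WV^{-1}$ is within a multiple of $\epsilon$ of its orthogonal polar factor $L$, and so is $(WV^{-1})^{-\top}$. Finally, $u$ is within a multiple of $\epsilon$ of $(WV^{-1})^{-\top}v$. All these multiples depend only on $A$ and $d$. ∎

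## C Proofs

### C.1 Proof of Proposition 2.3

For $|\xi|^2\le2D$, put $u_\xi(y):=\tau g(y+\sigma\xi)$. If $d_M(y,y')\le\sigma$, then (2) and (5) give
$$S(y+\sigma\xi,\,y'+\sigma\xi)=d_M(y,y')^2/\tau^2+O(\sigma)\in[-8,8].$$
Write $\bar y=(y+y')/2$. By Lem. B.1, the minimum in the definition of $\mathcal E_\sigma(u_\xi)$ is at most
$$C\big[h(y+\sigma\xi)+h(y'+\sigma\xi)+h(\bar y+\sigma\xi)\big]+O(\sigma).$$
When the bracket exceeds $1/50$, this bound holds because the minimum is at most $1$.

Square the bound, integrate it against $\sigma^{-d}\rho(y)\,dy\,dy'$, and take the expectation over $\xi$ on the event $|\xi|^2\le2D$. For small $\sigma$, a geodesic ball of radius $\sigma$ has volume at most $C\sigma^d$, and $\rho$ varies on it by at most a factor $2$. So the first two terms contribute at most $C\mathsf H^2$.

For the third term, let $y^\circ$ be the geodesic midpoint of $y$ and $y'$. Then $|\bar y-y^\circ|=O(\sigma^2)$. Shifting $\xi$ by $O(\sigma)$ changes its density by a factor $1+O(\sigma)$ on $|\xi|^2\le2D$. Hence
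$$\mathbb E\big[h(\bar y+\sigma\xi)^2;\,|\xi|^2\le2D\big]\le2\,\mathbb E\,h(y^\circ+\sigma\xi)^2.$$
For fixed $y$, the map $y'\mapsto y^\circ$ halves normal coordinates. It is therefore injective, with Jacobian at least $2^{-d-1}$. So the third term also contributes at most $C\mathsf H^2$.

The event $|\xi|^2\le2D$ has probability at least $1/2$, so some $u_\xi$ satisfies the claim. ∎

### C.2 Proof of Theorem 2.4

We fix a small $\gamma>0$ depending on $d$ and $\eta$, and then a much smaller $\beta\le\gamma$. Constants $C_\gamma$ depend on $d$ and $\gamma$. Constants $C$ depend only on $d$.

**Step 1: local isometries.** Put $r=t/4$, and let $a$ range over a maximal $r/8$-separated subset of $B_7$. The balls $B(a,r)$ have bounded overlap. Since $G$ is 1-Lipschitz and close to $I$, any $v,w\in B(a,r)$ satisfy $d_G(v,w)\le t$ and
$$|d_G(v,w)^2-G_a(v-w,v-w)|\le Ct^3.$$
Let $m_a$ be $t$ plus the root mean square of $\omega$ over $B(a,r)^2$. Then
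$$\sum_at^dm_a^2\le C(\mathcal F+t^2)\le C\beta t.\tag{6}$$
Call $a$ *good* if $m_a\le m_*$, where $m_*>0$ is small and depends only on $d$ and $\gamma$. Call it *bad* otherwise.

For a good $a$, draw $v_0,\dots,v_d$ independently and uniformly from the balls of radius $r/(16d)$ about $a,\ a+re_1/2,\dots,a+re_d/2$. Draw $v$ independently and uniformly from $B(a,r)$. The sum
$$\sum_{i<j}\omega(v_i,v_j)+\sum_i\omega(v_i,v)$$
has mean at most $Cm_a$. Fix $v_0,\dots,v_d$ for which the conditional mean obeys this bound. By Markov's inequality, the sum is at most $Cm_a/\gamma<1$ for all $v$ outside a fraction $\gamma$ of $B(a,r)$. For these $v$, the truncation in $\omega$ is inactive.

Apply Lem. B.4 to the points $G_a^{1/2}v_i/t$ and $u(v_i)/t$. It yields an affine map $L_a$ with $DL_a^\top DL_a=G_a$ and
$$|u-L_a|\le C_\gamma tm_a\quad\text{outside a fraction }\gamma\text{ of }B(a,r).\tag{7}$$

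**Step 2: gluing.** Let $Z$ be the union of the closed balls $\bar B(a,r)$ over bad $a$, and let $Z^+$ be its $t$-neighbourhood. By (6), $|Z^+|\le C_\gamma\beta t$. For small $\beta$ we therefore have
$$|Z^+|\le\gamma t.\tag{8}$$
Take a smooth partition of unity $(\chi_a)$ on $B_7$ with $\operatorname{supp}\chi_a\subset B(a,r/4)$ and $|\nabla\chi_a|\le C/t$. On the open set $\mathcal U:=B_6\setminus Z$, define $U:=\sum_a\chi_aL_a$. Only good $a$ contribute there.

Suppose $v\in\mathcal U$ lies in $B(a,r/4)\cap B(a',r/4)$. If $\gamma\le2^{-d-2}$, then (7) bounds $|L_a-L_{a'}|$ by $C_\gamma t(m_a+m_{a'})$ on at least half of $B(v,r/2)$. An affine map bounded on half the measure of a ball is bounded, up to a factor $C$, on the whole ball. Thus
$$|L_a(v)-L_{a'}(v)|+t\|DL_a-DL_{a'}\|\le C_\gamma t(m_a+m_{a'}).$$
We also have
$$DU-DL_a=\sum_{a'}\big[\chi_{a'}(DL_{a'}-DL_a)+(L_{a'}-L_a)\otimes\nabla\chi_{a'}\big].$$
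Since $\|G_v-G_a\|\le t\le m_a$, the strain $\epsilon:=\|DU^\top DU-G\|$ satisfies $\epsilon(v)\le C_\gamma\sum_{a:\,|v-a|<r/4}m_a$. Choosing $m_*$ small, and using (6) with Cauchy–Schwarz, we obtain
$$\|DU^\top DU-I\|\le2\gamma\ \text{ on }\mathcal U,\qquad\int_{\mathcal U}\epsilon\le C_\gamma\sqrt{\beta t}.\tag{9}$$
By (7) and bounded overlap,
$$|u-U|\le C_\gamma t\le C_\gamma\sqrt{\beta t}\quad\text{on }\mathcal U,\text{ outside a set of measure }C\gamma.\tag{10}$$

**Step 3: the upper bound, from segments in the domain.** Let $v,w$ be independent and uniform in $B_1$. For each $s\in[0,1]$, the point $(1-s)v+sw$ has density at most $C$. A segment that starts outside $Z^+$ and meets $Z$ spends time at least $t/2$ in $Z^+$. By (8), the segment therefore lies in $\mathcal U$ with probability at least $1-C\gamma$. In that case,
$$|U(v)-U(w)|\le\operatorname{len}_G[v,w]+C\int_0^1\epsilon((1-s)v+sw)\,ds.$$
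By (9) and Markov's inequality, the last term is at most $C_\gamma\sqrt{\beta t}$ outside a further event of probability $\gamma$.

**Step 4: the lower bound, from segments in the target.** For $b\in B_3$, let $\Phi_s^b$ be the local flow on $\mathcal U$ of the smooth vector field $(DU)^{-1}b$. Its speed is at most $3+C\gamma\le4$. Wherever the flow is defined,
$$U(\Phi^b_s(v))=U(v)+sb.\tag{11}$$
Differentiating (11) gives
$$D_v\Phi_s^b=DU(\Phi_s^b)^{-1}DU(v),\qquad D_b\Phi_1^b=DU(\Phi_1^b)^{-1}.$$
By (9), both determinants have absolute value within $C\gamma$ of $1$. The map $v\mapsto\Phi_s^b(v)$ is injective because it is a flow. The map $b\mapsto\Phi_1^b(v)$ is injective by (11).

An orbit starting in $B_1$ stays in $B_5$ up to time $1$. It can therefore cease to exist only by converging to a point of $Z$. If it starts outside $Z^+$, it first spends time at least $t/4$ in $Z^+$. So for each $b$, the set of $v\in B_1$ whose orbit is not defined on $[0,1]$ has measure at most
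$$|Z^+|+\frac4t\int_0^1\big|\{v:\Phi_s^b(v)\in Z^+\}\big|\,ds\le|Z^+|+\frac8t|Z^+|\le C\gamma.$$

By the same change of variables, $\int_0^1\epsilon(\Phi_s^b(v))\,ds$ has integral at most $C\int_{\mathcal U}\epsilon$ over the surviving pairs $(v,b)$. Hence there is a set $\mathcal D\subset B_1\times B_3$, with complement of measure at most $C\gamma$, on which the orbit exists and this line integral is at most $C_\gamma\sqrt{\beta t}$.

Let $(v,b)\in\mathcal D$ and $w=\Phi_1^b(v)$. The $G$-speed of the orbit is at most $|b|(1+C\epsilon)$. By (11),
$$d_G(v,w)\le|b|+C_\gamma\sqrt{\beta t}=|U(v)-U(w)|+C_\gamma\sqrt{\beta t}.$$

It remains to check that most pairs $(v,w)$ arise in this way. The map $(v,b)\mapsto(v,w)$ is injective with Jacobian at least $1-C\gamma$. So the image of $\mathcal D$ has measure at least $|B_1||B_3|-C\gamma$. This image lies in
$$\{(v,w):v\in B_1,\ |w-v|\le3+C\gamma\},$$
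which contains $B_1\times B_1$ and has measure at most $|B_1||B_3|+C\gamma$. Thus the image covers $B_1\times B_1$ up to measure $C\gamma$.

**Conclusion.** By (10), the bounds of Steps 3 and 4 hold with $u$ in place of $U$, with error $C_\gamma\sqrt{\beta t}$, outside a set of pairs of measure $C\gamma$. Choose $\gamma$ with $C\gamma\le\eta$, and then $\beta$ with $C_\gamma\sqrt\beta\le\eta$. ∎

### C.3 Proof of the Lower Bounds in Theorem 2.2

It suffices to consider sequences of models with $\sigma\to0$ and $\mathsf H\to0$. By Lem. B.3 and Prop. 2.3, it then suffices to prove the corresponding lower bounds on $\mathcal E_\sigma(u)$, uniformly over Borel maps $u:M\to\mathbb R^d$.

**One curved patch.** Fix $\kappa_0>0$. Let $y\in M$ have $\kappa:=\kappa(y)\ge\kappa_0$, and put
$$\ell=(\sigma/\kappa^2)^{1/5},\qquad t=\sigma/\ell=\kappa^2\ell^4,\qquad\tilde u(v)=u(\exp_y(\ell v))/\ell.$$
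Let $G$ be as in (3). Small geodesic balls are convex, so $d_G=d_M/\ell$ on $B_8$. Put $\Theta(v,w):=R(v,w,w,v)/\kappa$. This polynomial satisfies $|\Theta(v,w)|\le|v|^2|w|^2$, so its coefficients are at most $C$. Choose the orthonormal frame so that $|\Theta(e_1,e_2)|=1$.

We choose a small $\zeta>0$ and then $\eta\le c\zeta^{2d}$, both depending only on $d$. Let $\beta=\beta(d,\eta)$. We claim that, for small $\sigma$, the quantity $\mathcal F$ of $\tilde u$ exceeds $\beta t$.

Suppose not. Since $\ell^3=o(\sqrt t)$, Thm. 2.4 and (3) give
$$\Big||\tilde u(v)-\tilde u(w)|^2-|v-w|^2+\tfrac13\sqrt t\,\Theta(v,w)\Big|\le C\eta\sqrt t\tag{12}$$
outside a set of pairs of measure $\eta$. Draw $v_0$ and $v_{\pm1},\dots,v_{\pm d}$ independently and uniformly from the balls of radius $\zeta$ about $0$ and $\pm e_1/2,\dots,\pm e_d/2$. By a union bound, we can fix these points so that (12) holds for all their pairs.

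Start with the weights $\lambda_{\pm1}=1$, $\lambda_{\pm2}=-1$, and all others zero. Since $v_0,v_1,\dots,v_d$ form a uniformly nondegenerate simplex, we can change the weights by at most $C\zeta$ so that
$$\sum_i\lambda_i=0,\qquad\sum_i\lambda_iv_i=0.$$
By (12) and Lem. B.4, a single isometry $L$ satisfies $|\tilde u(v_i)-Lv_i|\le C\sqrt t$ for all $i$. Hence $|\sum_i\lambda_i\tilde u(v_i)|\le C\sqrt t$.

For weights summing to zero and any vectors $a_i$,
$$\sum_{i,j}\lambda_i\lambda_j|a_i-a_j|^2=-2\Big|\sum_i\lambda_ia_i\Big|^2.$$
Apply this to $a_i=v_i$ and to $a_i=\tilde u(v_i)$. Summing (12) with weights $\lambda_i\lambda_j$ then gives
$$\Big|\sum_{i,j}\lambda_i\lambda_j\Theta(v_i,v_j)\Big|\le C\eta+C\sqrt t.$$
At the centres of the balls, with the initial weights, the sum equals $-\frac8{16}\Theta(e_1,e_2)$. So the left side is at least $\frac12-C\zeta$. This is a contradiction for small $\zeta$, $\eta$ and $\sigma$, and the claim follows.

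After undoing the scaling, the pairs in the geodesic ball of radius $8\ell$ about $y$ contribute at least
$$\tfrac12\rho(y)\ell^d\mathcal F\ge c\,\rho(y)\,\ell^d\,\sigma^{4/5}\kappa(y)^{2/5}$$
to $\mathcal E_\sigma(u)$. The required smallness of $\sigma$ is uniform over $\{\kappa\ge\kappa_0\}$.

**Summing the patches.** By the Vitali covering lemma, finitely many of these balls are disjoint and have triples that cover $\{\kappa\ge\kappa_0\}$. For small $\sigma$, both $\rho$ and $\kappa$ vary by at most a factor $2$ on each tripled ball. Therefore
$$\mathcal E_\sigma(u)\ge c\,\sigma^{4/5}\int_{\{\kappa\ge\kappa_0\}}\kappa^{2/5}\rho.$$
Divide by $\sigma^{4/5}$, let $\sigma\to0$, and then let $\kappa_0\to0$.

**Flat manifolds.** Here $\exp_y:\mathbb R^d\to M$ is a Riemannian covering. By Bieberbach's theorem, its deck group contains a translation by a vector $b_0\ne0$. Put $\ell=2|b_0|$, $e=b_0/|b_0|$, $t=\sigma/\ell$ and $G=I$. The map $\tilde u$, defined as above, has period $e/2$. It satisfies $\mathcal F=O(\mathcal E_\sigma(u))$, because $B_{8\ell}$ covers $M$ with bounded multiplicity.

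Suppose $\mathcal E_\sigma(u)=o(\sigma)$ along a sequence. Then Thm. 2.4 applies with any fixed $\eta$. For small $\eta$, there are $v,w\in B_{1/20}$ such that its conclusion holds at both $(v,w)$ and $(v+e/2,w)$. By periodicity, $|\tilde u(v)-\tilde u(w)|$ is then at most $\frac1{10}+o(1)$ and at least $\frac25-o(1)$. This is impossible, so $\inf_u\mathcal E_\sigma(u)=\Omega(\sigma)$. ∎

### C.4 Proof of the Upper Bounds in Theorem 2.2

We prove (1) for the model of Sec. 3.1. Let $V_i\subset\mathbb R^d$ be the cell $\mathcal C_i$ in normal coordinates at $y_i$, and let $G_i$ be the metric in these coordinates. For small $\sigma$, (3) gives $\|G_i-I\|\le C\bar\kappa(y_i)\ell_i^2$ on $V_i$. In the flat case $G_i=I$.

Intersecting balls $\mathcal B_i,\mathcal B_j$ have radii within a factor $2$, so each ball meets at most $C$ others. Thus $\partial\mathcal C_i$ lies in at most $C$ geodesic spheres of radius at most $2\ell_i$. Consequently
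$$\partial V_i\text{ is covered by }C(\ell_i/\sigma)^{d-1}\text{ balls of radius }\sigma.\tag{13}$$

Write $z=g(x)+\sigma\xi'$ and $\hat y:=\exp_{y_{i(x)}}(v(x)+\sigma\xi')$. Let $r_i$ be the sub-probability law of $v(x)$ on the event $i(x)=i$. Let $\phi$ be the density of $\mathcal N(0,\sigma^2I_d)$, and put $\Psi(s):=-s\log s$.

Since $\Psi$ is subadditive, the entropy of $\nu$ is at most $\sum_i\int\Psi(r_i*\phi)$. Since $f$ is bounded, $\mathbb E|x-f(z)|^2\to\mathbb E|x-\hat y|^2$ as $\Lambda\to\infty$. Expanding the KL divergence therefore gives
$$\Gamma_d\le\mathbb E\log p^*(x)+\tfrac{D-d}2\log(2\pi\sigma^2)-\frac d2+\frac{\mathbb E|x-\hat y|^2}{2\sigma^2}+\sum_i\int\Psi(r_i*\phi).\tag{14}$$
The event $x\notin T$ and its label $0$ add at most $O(\sigma)$ to (14), by the Gaussian tail bound and $p^*\le(2\pi\sigma^2)^{-D/2}$. From now on, expectations are restricted to $x\in T$, sums run over $i\ge1$, and $G$ means $G_{i(x)}(v(x))$.

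**Data term.** By (4),
$$\mathbb E\log p^*(x)+\tfrac{D-d}2\log(2\pi\sigma^2)=-\frac{\mathbb E\psi}{\sigma^2}+\int\rho\log\rho+O(\sigma).$$

**Reconstruction term.** By (2),
$$|x-\hat y|^2=2\psi(x)+|\Pi x-\hat y|^2\big(1+O(\sigma|\xi|)\big).$$
Moreover $|\Pi x-\hat y|^2=\sigma^2G(\xi',\xi')+O(\sigma^3|\xi'|^3)$. This follows from Taylor's theorem when $\sigma|\xi'|\le1$, and from the boundedness of $M$ otherwise. So
$$\frac{\mathbb E|x-\hat y|^2}{2\sigma^2}=\frac{\mathbb E\psi}{\sigma^2}+\tfrac12\mathbb E\operatorname{tr}G+O(\sigma).$$

**Entropy term.** By Appx. A, $r_i$ has density $(\rho\circ\exp_{y_i}+O(\sigma^2))\sqrt{\det G_i}$ on $V_i$. Hence
$$\sum_i\int\Psi(r_i)=-\int\rho\log\rho-\tfrac12\mathbb E\log\det G+O(\sigma).$$
To bound the effect of convolution, put $\bar r=r_i/\rho(y_i)$, which lies in $[\frac12,2]$ on $V_i$. Convolution preserves mass, so
$$\int\big[\Psi(r_i*\phi)-\Psi(r_i)\big]=\rho(y_i)\int\big[\Psi(\bar r*\phi)-\Psi(\bar r)\big].$$
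Put $E(v):=\exp(-\operatorname{dist}(v,\partial V_i)^2/8\sigma^2)$.

- Outside $V_i$, we have $\bar r*\phi\le CE^2$. Since $\Psi(s)\le\sqrt s$, the integrand on the right is at most $CE$.
- Inside $V_i$, we have $|\bar r*\phi-\bar r|\le CE^2+O(\sigma)$. Since $\Psi$ is concave and $|\Psi'|\le2$ on $[\frac12,2]$, the integrand is at most $CE+O(\sigma)$.

By (13), $\int E\le C\sigma\ell_i^{d-1}$.

**Summation.** Inserting the three terms into (14) gives
$$\Gamma_d\le\tfrac12\mathbb E\big[\operatorname{tr}G-d-\log\det G\big]+C\sum_i\rho(y_i)\,\sigma\ell_i^{d-1}+O(\sigma).$$
The bracket is at most $C\|G-I\|^2$, and the balls of radii $\ell_i/3$ are disjoint. This proves (1).

In the flat case, (1) is $O(\sigma)$. Otherwise $\bar\kappa^2\ell^4=\sigma/\ell=\sigma^{4/5}\bar\kappa^{2/5}$, so $\limsup\sigma^{-4/5}\Gamma_d\le C\int(\kappa+\kappa_0)^{2/5}\rho$. Let $\kappa_0\to0$. ∎

### C.5 Proof of Theorem 2.5

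**Lower bound.** If $\nabla^3\psi$ vanished on $M$, then $N_y=\nabla^2\psi(y)$ would be constant. Then $M$ would be open in an affine subspace, contradicting compactness. So there are a unit vector $e$ and a nonempty open set $W\subset M$ on which $|\nabla^3\psi[e,e,e]|$ is bounded away from zero.

Suppose $\mathsf H=o(\sigma)$ along a sequence of models. By Lem. B.3, $\tau/\sigma\to1$. By Lem. B.2, choose $x=y+\sigma\xi$ with $y\in W$ such that $h(x_j)=o(\sigma)$ at the points $x_j=x+j\sigma e$, $0\le j\le3$.

By (5), Lem. B.1 applies to the pairs $(x_0,x_2)$ and $(x_1,x_3)$. Adding its two midpoint estimates shows that the bounded vectors $g(x_2)-g(x_0)$ and $g(x_3)-g(x_1)$ differ by $o(\sigma)$. Its distance estimates then give $S(x_1,x_3)-S(x_0,x_2)=o(\sigma)$.

This difference is four times the third difference of $\log p^*$ along $x_0,\dots,x_3$. By (4), it equals $-4\sigma\nabla^3\psi(y)[e,e,e]+O(\sigma^2)$, which is a contradiction.

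**Upper bound.** Use the model of Sec. 3.2, and put $s:=(|x-f(z)|+|z-g(x)|)/\sigma$. Under $Q$ we have $z=g(x)+\sigma\xi'$, $|x-\Pi x|\le\sigma|\xi|$ and $|\Pi'z-g(x)|\le2\sigma|\xi'|$. Since $J^{-1}$ is Lipschitz, $s=O(|\xi|+|\xi'|)$. By symmetry, $s$ has Gaussian tails under $P$ as well, uniformly in $\sigma$. Write
$$\mathcal L:=\log\frac{dQ}{dP}=\log\frac{p^*(x)}{p(x|z)}-\log\frac{\nu(z)}{q(z|x)}.$$

On the event $s\le\sigma^{-1/4}$, (2) and (4) give
$$\log\frac{p^*(x)}{p(x|z)}=\tfrac d2\log(2\pi\sigma^2)+\log\rho(\Pi x)+\frac{d_M(\Pi x,f(z))^2}{2\sigma^2}+O(\sigma(1+s)^3).$$
Since $J$ is an isometry, the second logarithm has the same expansion, with $\rho(f(z))$ in place of $\rho(\Pi x)$. Hence $\mathcal L=O(\sigma(1+s)^3)=o(1)$ on this event.

Everywhere, $p^*\le(2\pi\sigma^2)^{-D/2}$. Integrating over a geodesic ball of radius $\sigma$ about $\Pi x$ also gives $\nu(z)\ge\Omega(\sigma^d)(2\pi\sigma^2)^{-k/2}e^{-(s+1)^2/2}$. So $\mathcal L\le O(\log(1/\sigma)+s^2)$ everywhere.

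Both joints have positive densities, so $\mathbb E_Qe^{-\mathcal L}=1$. Therefore
$$\mathrm{KL}(Q\|P)=\mathbb E_Q[\mathcal L+e^{-\mathcal L}-1]\le\mathbb E_Q[\mathcal L^2;\,s\le\sigma^{-1/4}]+\mathbb E_Q[\mathcal L^+;\,s>\sigma^{-1/4}]+P(s>\sigma^{-1/4}).$$
The first term is $O(\sigma^2)$. The other two decay faster than any power of $\sigma$. ∎
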